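# Private Inconsistency Measures at the Optimal Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The quality of a database protected by differential privacy (DP) can be reported through two aggregates: the number of conflicting pairs of tuples, and the number of tuples that take part in a conflict. Mohapatra, Gilad, He and Kimelfeld estimate both by privately selecting a degree bound $\theta$ for the conflict graph. Their error grows with the largest candidate bound. We determine the cost of not knowing $\theta$, including its leading constants. For both measures, we give $\epsilon$-DP algorithms whose error, with probability $1-\beta$, is essentially the truncation bias plus $\theta(\ln\ln\theta+2\ln(1/\beta))/\epsilon$ at the best $\theta$. The constants 1 and 2 are optimal, even for one functional dependency. The main finding is that estimates for all relevant degree bounds can be released for the privacy cost of one. For the number of problematic tuples, our truncation also has the least possible bias, and the running time falls from quadratic to almost linear.

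**Keywords:** differential privacy, inconsistency measures, denial constraints

## 1 Introduction

Differential privacy [9] lets an analyst query a sensitive database without seeing it. The analyst therefore cannot see its errors either. Inconsistency measures [19] help by summarizing the violations of a set of integrity constraints in one number. Two basic measures are $\mathcal I_{\mathsf{MI}}$, the number of conflicting pairs, and $\mathcal I_{\mathsf P}$, the number of tuples in a conflict. In a database of $n$ tuples, one insertion can change either by about $n$.

Mohapatra et al. [1] began the study of these measures under DP. They spend a budget $\epsilon_1$ to select a degree bound from a set $\Theta$, project the conflict graph to that degree, and spend $\epsilon_2$ on the answer. Their main utility theorem [1, Theorem 2] bounds the error, with probability $1-\beta$, by

$$\min_{\theta\in\Theta}\Big\{\mathrm{bias}(\theta)+\frac{\sqrt2\,\theta}{\epsilon_2}\Big\}+\frac{2\theta_{\max}}{\epsilon_1}\ln\frac{2|\Theta|}{|\Theta_{\rm opt}|\,\beta}.\tag{1}$$

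Here $\Theta_{\rm opt}$ is the set of minimizers. Without prior knowledge of the graph, $\theta_{\max}=\max\Theta$ is about $n$.

A natural remedy is a better selection rule. The generalized exponential mechanism (GEM) [21] replaces $\theta_{\max}$ by the best $\theta$, and gives the strongest guarantee of this form that we know of. It still pays separately for the bound and for the answer. For every split of the budget, its guarantee has a coefficient of at least 4 on the selection term and at least 9 on $\ln(1/\beta)$.

Our approach avoids this split. We treat the truncated measure as a curve in $\theta$ and study how one tuple changes the whole curve. After normalization, the change is essentially one downward step. The vector of consecutive differences therefore has sensitivity about 1, however many bounds there are. We release this vector and choose the bound in post-processing.

| Algorithm | Error in addition to the bias at $\theta$ |
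|---|---|
| Mohapatra et al. [1] | $O(\theta_{\max}\ln(\lvert\Theta\rvert/\beta)/\epsilon)$ |
| R2T [6] | $O(\theta\ln N\,(\ln\ln N+\ln\frac1\beta)/\epsilon)$ |
| GEM [21], then Laplace noise | $\theta\,[\frac4{\epsilon_1}\ln\ln N+(\frac4{\epsilon_1}+\frac1{\epsilon_2})\ln\frac1\beta]$ |
| **This work** | $(1+\eta)\,\theta\,(\ln\ln\theta+2\ln\frac1\beta)/\epsilon$ |
| **Lower bound (worst case)** | $(1-\eta)\,\theta\,(\ln\ln N+2\ln\frac1\beta)/\epsilon$ |

*Table 1: Leading terms. $N$ is a public bound on $n$, and $\eta>0$ is any constant.*

We make three contributions. First, we prove the upper bound in Table 1 for both measures and all binary denial constraints. Second, we prove the matching lower bound. Third, for $\mathcal I_{\mathsf P}$ we attain the least possible bias without constructing the conflict graph. On some databases this reduces even the first term of (1) from $\Omega(n)$ to a constant.

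## 2 Preliminaries

### 2.1 Database and Constraints

A database $D$ has $n$ tuples with distinct identifiers. A *denial constraint* (DC) forbids pairs of tuples that satisfy a given conjunction of comparisons. Functional dependencies (FDs) are a special case.

For a public set $\Sigma$ of DCs, the *conflict graph* $G=(V,E)$ has a node for each tuple and an edge for each forbidden pair. We write $m=|E|$, $d_{\max}$ for the maximum degree, and $\Gamma(A)$ for the set of nodes with a neighbor in $A$. As in the graph model of [1], no tuple violates $\Sigma$ by itself.

### 2.2 Inconsistency Measures

The *minimal inconsistency measure* is $\mathcal I_{\mathsf{MI}}=|E|$. The *problematic measure* $\mathcal I_{\mathsf P}$ is the number of non-isolated nodes. We write $\mathcal I$ for either one.

### 2.3 Differential Privacy

Two databases are *neighbors* if they differ by the insertion of one tuple. An algorithm is $\epsilon$-DP if the probability of every output event differs by a factor of at most $e^\epsilon$ between neighbors. Budgets add under adaptive composition, and post-processing is free.

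The *sensitivity* of a statistic in a norm is its largest change between neighbors. If it is $S$, then adding noise with density proportional to $e^{-\epsilon\|\cdot\|}$ is $S\epsilon$-DP [9, 11]. For the $\ell_1$ norm, this noise has independent $\mathrm{Lap}(1/\epsilon)$ coordinates.

Throughout, $G'$ is $G$ with one more node $v^+$, and $\delta f=f(G')-f(G)$.

## 3 Inconsistency Measures under DP

**Problem setup.** We are given $\epsilon>0$, $\beta\in(0,1/2]$ and a public bound $N\ge n$. We want an $\epsilon$-DP estimate of $\mathcal I$ that is accurate with probability $1-\beta$. Our algorithms need $N\ge n$ only for accuracy.

**Truncated measures.** Let $\theta\ge1$ be real. For $\mathcal I_{\mathsf{MI}}$ we use the flow extension of Kasiviswanathan et al. [14]. Its value $F_\theta$ is the largest total weight that can be placed on the edges, with at most 1 on each edge and at most $\theta$ at each node. By linear programming duality,

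$$F_\theta=\min_{y\in[0,1]^V}\ \sum_{uv\in E}(1-y_u-y_v)_++\theta\|y\|_1.\tag{2}$$

For $\mathcal I_{\mathsf P}$ we apply the bounded distinct count of Knop and Steinke [15] to neighborhoods. Each node may send a total of one unit to its neighbors and may receive at most $\theta$ units. Now $F_\theta$ is the largest total amount sent. By the max-flow min-cut theorem,

$$F_\theta=\min\{\,|V\setminus A|+\theta|S| \;:\; A,S\subseteq V,\ \Gamma(A)\subseteq S\,\}.\tag{3}$$

The *bias* is $b(\theta)=\mathcal I-F_\theta$. Let $\Delta(\theta)=\theta$ for $\mathcal I_{\mathsf{MI}}$ and $\Delta(\theta)=\theta+1$ for $\mathcal I_{\mathsf P}$. The extra 1 is needed because inserting the center of a star with $\theta$ leaves creates $\theta+1$ problematic tuples.

**Proposition 1.**

1. *$F_\theta$ is concave and nondecreasing in $\theta$, and equals $\mathcal I$ for $\theta\ge d_{\max}$.*
2. *$F_\theta$ is at least the measure of every subgraph of maximum degree at most $\theta$.*
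3. *$0\le\delta F_\theta\le\Delta(\theta)$.*
4. *For $\mathcal I_{\mathsf P}$, every function $g\le\mathcal I_{\mathsf P}$ of sensitivity at most $\theta+1$ satisfies $g\le F_\theta$ on every database.*

The proof is in Appendix A.1. By item 2, $b(\theta)$ never exceeds the bias in (1). It can be far smaller.

**Example 1.** Take the DC $\neg(t[A_1]=0\wedge t'[A_1]=1\wedge t[A_2]\ge t'[A_2])$ and the $n=2k$ tuples $u_i=(0,k+1-i)$ and $v_j=(1,j)$, for $1\le i,j\le k$. Then $u_iv_j$ is an edge exactly when $i+j\le k+1$. There is a perfect matching, so $b(1)=0$ for $\mathcal I_{\mathsf P}$.

The projection used in [1] scans the edges and keeps one if both ends still have degree below $\theta$ [5]. Use the lexicographic order. When the scan reaches $u_i$, at most $i-1$ nodes $v_j$ are full, so every kept edge $u_iv_j$ has $j\le i-1+\theta$. Hence $2j\le k+\theta$, and at least $(k-\theta)/2$ nodes become isolated. For $\epsilon_2\le1$, the first term of (1) is thus at least $n/4$ for every $\Theta$. Theorem 1 gives error $O(\ln(1/\beta)/\epsilon)$.

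**Main results.** Running times below are for fixed $\eta$ and DCs of bounded length. They assume exact sampling of real noise and omit additive terms polylogarithmic in $N$, $1/\epsilon$ and $1/\beta$.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For each of the two measures, there is an $\epsilon$-DP algorithm whose output $o$ satisfies, on every database of at most $N$ tuples and with probability at least $1-\beta$,*

$$0\le\mathcal I-o\le(1+\eta)\min_{\theta\ge1}\Big\{b(\theta)+\frac{\Delta(\theta)}{\epsilon}\Big(\ln\ln(e\theta)+2\ln\frac1\beta+C\Big)\Big\}.\tag{4}$$

- *For $\mathcal I_{\mathsf P}$, $C=C_\eta$ and the running time is $(|\Sigma|n)^{1+o(1)}$.*
- *For $\mathcal I_{\mathsf{MI}}$, $C=C_\eta\ln(2+1/\epsilon)$ and the running time is $O(|\Sigma|n^2)+(n+m)^{1+o(1)}$.*

The constants in (4) cannot be improved, even if two-sided error is allowed and the only competitor is $\theta=\max(1,d_{\max})$.

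**Theorem 2.** *Let $\Sigma=\{A_1\to A_2\}$, $\epsilon\le1$ and $\eta\in(0,1)$. Let $N$ be sufficiently large in terms of $\eta$, and suppose $\ln\ln N+2\ln(1/\beta)\le\epsilon\sqrt N/2$. Suppose an $\epsilon$-DP algorithm for either measure satisfies $|o-\mathcal I|\le\tau\,\Delta(\max(1,d_{\max}))$ with probability at least $1-\beta$ on every database of at most $N$ tuples. Then*

$$\tau\ge\frac{1-\eta}{\epsilon}\Big(\ln\ln N+2\ln\frac1\beta-O_\eta(1)\Big).$$

The proof is in Appendix A.7. Fix $\epsilon\le1$ and let $N\to\infty$. The two theorems show that the best possible $\tau$ is

$$(1+o(1))\,\frac{\ln\ln N+2\ln(1/\beta)}{\epsilon},$$

uniformly over $e^{-N^{1/3}}\le\beta\le1/2$. Sections 4 and 5 prove Theorem 1.

## 4 DP Release of All Degree Bounds for $\mathcal I_{\mathsf P}$

### 4.1 Parameter Selection by Post-processing

Both algorithms end with the same step. Let $\alpha=\Theta(\eta)$ be sufficiently small, with $1/\alpha$ an integer. Define the grid $1=\theta_0<\theta_1<\cdots$ by $\Delta(\theta_j)=\Delta(1)(1+\alpha)^j$, and abbreviate $F_{\theta_j}$ to $F_j$. Put

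$$J=\lceil\log_{1+\alpha}N\rceil,\qquad w=\lceil\log_{1+\alpha}(1/\alpha)\rceil,\qquad \pi_j=(j+1)^{-\alpha}-(j+2)^{-\alpha}.$$

For $q\ge1$, a *$q$-sum* is a random variable $\sum_l\omega_lE_l$, where the $E_l$ are independent exponentials of mean 1, $\omega_l\in[0,1]$ and $\sum_l\omega_l\le q$. Let $\psi(\gamma)=(1+\alpha)(\ln\frac1\gamma+q\ln\frac2\alpha)$. Given estimates $\tilde Q_j$ with known noise scales $s_j$, we return their largest lower confidence bound, as in R2T [6]:

$$o=\max_j\{\tilde Q_j-s_j\,\psi(\beta\pi_j/3)\}.\tag{5}$$

**Lemma 1.** *Suppose that for every candidate $j$ there are a number $Q_j$ and a $q$-sum $Y_j$ with*

$$0\le\mathcal I-Q_j\le\frac{b(\theta_j)}{1-\alpha},\qquad|\tilde Q_j-Q_j|\le s_jY_j.$$

*The $Y_j$ may be dependent. Then for each fixed candidate $j$, with probability at least $1-2\beta/3$,*

$$0\le\mathcal I-o\le\frac{b(\theta_j)}{1-\alpha}+s_jP_j,\quad\text{where } P_j=(1+\alpha)^2\Big(\ln(j+2)+2\ln\frac1\beta+O_\alpha(q)\Big).$$

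The proof is in Appendix A.2. It remains to produce all the estimates with $s_j\approx\Delta(\theta_j)/\epsilon$, as if each had the whole budget.

### 4.2 Releasing the Differences

Let $\kappa=(1+\alpha)^{-w}$, so that $\kappa\le\alpha$.

> **Algorithm 1: DP estimate of $\mathcal I_{\mathsf P}$**
>
> 1. For $0\le j<J+w$, compute $h_j=\dfrac{F_j}{\theta_j+1}-\dfrac{F_{j+1}}{\theta_{j+1}+1}$.
> 2. Release $\tilde h_j=h_j+\mathrm{Lap}(1/\epsilon)$, with independent noise.
> 3. For $0\le j\le J$, set $\tilde Q_j=\dfrac{\theta_j+1}{1-\kappa}\sum_{l=j}^{j+w-1}\tilde h_l$ and $s_j=\dfrac{\theta_j+1}{(1-\kappa)\epsilon}$.
> 4. Return (5) with $q=w$.

The release in line 2 does not depend on $\beta$, so it can be reused for every confidence level.

**Example 2.** For a star with $d$ leaves, $F_\theta/(\theta+1)=\min\{1,(d+1)/(\theta+1)\}$. The star contributes mass at most 1 to $h$, concentrated at the bounds near $d$. Thus $h$ acts as a histogram of conflict sizes.

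**Privacy analysis.**

**Theorem 3.** *Algorithm 1 is $\epsilon$-DP.*

Lines 3 and 4 are post-processing, so the theorem follows from the next lemma.

**Lemma 2.** *The vector $h$ has $\ell_1$ sensitivity at most 1.*

*Proof sketch.* The new node acts as a receiver and as a sender. As $\theta$ grows, less unsent flow is left for it to receive, and its own unit becomes easier to place. A symmetry at $\theta=1$ shows that either its unit can always be placed or it is never useful as a receiver. In both cases $\delta F_\theta/(\theta+1)$ has total variation at most 1. Appendix A.3 has the full proof. ∎

**Utility analysis.** Without noise, the sum in line 3 telescopes and gives $Q_j=(F_j-\kappa F_{j+w})/(1-\kappa)$. Hence

$$\mathcal I-Q_j=\frac{b(\theta_j)-\kappa\,b(\theta_{j+w})}{1-\kappa}\in\Big[0,\frac{b(\theta_j)}{1-\alpha}\Big].$$

The absolute value of a Laplace variable is exponential, so $|\tilde Q_j-Q_j|/s_j$ is at most a $w$-sum. Lemma 1 therefore applies.

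Since $b(N)=0$, the minimum in (4) is attained at some $\theta\le N$. Take the least $j$ with $\theta_j\ge\theta$. Then $j\le J$, $b(\theta_j)\le b(\theta)$, $\Delta(\theta_j)\le(1+\alpha)\Delta(\theta)$, and $\ln(j+2)\le\ln\ln(e\theta)+O_\alpha(1)$. Lemma 1 gives (4) with the factor $1+O(\alpha)\le1+\eta$. Appendix A.6 bounds the running time.

## 5 DP Release of the Relevant Degree Bounds for $\mathcal I_{\mathsf{MI}}$

For the edge count, $\delta F_\theta/\theta$ need not be monotone in $\theta$. We show that it is nearly monotone where the curve $F_\theta$ has small slope. Bounds at which the slope is large have large bias and can be discarded.

Here $\theta_j=(1+\alpha)^j$. Define the slopes

$$c_j=\frac{F_{j+1}-F_j}{\alpha\theta_j}.$$

By Proposition 1, they are nonnegative and nonincreasing, $|\delta c_j|\le2/\alpha$, and $c_J=0$ when $n\le N$. For a sufficiently large constant $\lambda=\lambda(\alpha)$, put

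$$K=\lambda(1+1/\epsilon)^2\ln^2(3/\beta),\qquad K_j=K(j+2)^3,\qquad M_j=3e^{1/\alpha^2}K_j.$$

Let $r$ be the least index such that $\theta_j\ge M_j/\alpha^3$ for all $j\ge r$. Since $(j+2)^3=O_\alpha(\sqrt{\theta_j})$, we have $1\le r=O_\alpha(\ln K)$. Let $\epsilon'=(1-\alpha)\epsilon/(1+11\alpha)$.

> **Algorithm 2: DP estimate of $\mathcal I_{\mathsf{MI}}$**
>
> 1. For $0\le j\le J$, release $\tilde c_j=c_j+\mathrm{Lap}\big(2(j+1)(j+2)/(\alpha^2\epsilon)\big)$. Let $i$ be the least $j$ with $\tilde c_j\le2K_j$, or $J$ if there is none. Put $p=\max(r,i+1)$.
> 2. Let $\rho$ be $1-\alpha^2\ln(c_i/(3K_i))$ clipped to $[0,1]$, with $\rho=1$ if $c_i=0$. Compute
> $$x_j=F_j/\theta_j-\rho c_p\quad(i<j\le p),\qquad z_l=\rho\,(c_l-c_{l+1})\quad(p\le l\le J+w).$$
> 3. Release $(\tilde x,\tilde z)=(x+X,z+Z)$, where $(X,Z)$ has density proportional to $\exp(-\epsilon'(\|X\|_\infty+\|Z\|_1))$.
> 4. For $i<j\le J+1$, set $s_j=\theta_j/\epsilon'$ and
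> $$\tilde Q_j=\theta_{\min(j,p)}\,\tilde x_{\min(j,p)}+\sum_{p\le l<j+w}\min(\theta_{l+1},\theta_j)\,\tilde z_l.$$
> 5. Return (5) with $q=r+w+2/\alpha$.

Line 1 only prunes candidates, and uses an $\alpha$ fraction of the budget. The factor $\rho$ equals 1 with high probability. If the pruning fails, $\rho$ gradually turns $z$ off, which preserves pure DP.

**Privacy analysis.**

**Theorem 4.** *Algorithm 2 is $\epsilon$-DP.*

*Proof.* Line 1 costs at most $\sum_j\alpha\epsilon/((j+1)(j+2))\le\alpha\epsilon$. By Lemma 4 below, line 3 costs $(1+11\alpha)\epsilon'=(1-\alpha)\epsilon$ for every value of $i$. The rest is post-processing. ∎

**Lemma 3.** *If $v^+$ has degree $d\ge1$ and $\theta\ge\theta_{i+1}$, then*

$$\min(d,\theta)\Big(1-\frac{c_i(G')}{d}\Big)\le\delta F_\theta\le\min(d,\theta).$$

**Lemma 4.** *For every fixed $i$ and all neighbors, $\|\delta x\|_\infty+\|\delta z\|_1\le1+11\alpha$.*

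*Proof sketch.* By Lemma 3, a new node of small degree changes $x$ by about 1 at most and barely changes $z$. A new node of large degree adds about one unit of mass to $z$, while its effects on the two terms of $x_j$ cancel. Appendix A.4 proves both lemmas. ∎

**Utility analysis.** When $\rho=1$, the noiseless value of $\tilde Q_j$ is $F_j-\theta_jc_{\max(p,j+w)}$, which meets the hypothesis of Lemma 1. Appendix A.5 verifies this, shows that the pruning loses nothing, and derives (4).

## 6 Related Work

*Private graph statistics and queries.* Flow extensions [14] and greedy projection [5] are the standard ways to bound the influence of a node. Aden-Ali et al. [2] give new projections and a weighted extension for a given degree bound. R2T [6] and its sampling variant [20] divide the budget among the candidate bounds. Other algorithms select one bound with GEM, including those for distinct counts [15] and connected components [13]. Shifted inverse mechanisms [10, 17] bound the error by the effect of deleting $O(\ln(N/\beta)/\epsilon)$ tuples. For $\mathcal I_{\mathsf P}$ that guarantee is incomparable with ours, and the generic algorithm enumerates the deletions.

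*Origins of the techniques.* For a sum of individual values, each value lies in one range of magnitudes, so all ranges can be released with one budget. Dong et al. [7] use this to avoid a separate selection round. Our algorithms carry that idea to conflict graphs, where one tuple changes the contributions of many others. Testing that few nodes have high degree appears, under approximate DP, in Jain et al. [12]. The monotonicity steps in Lemma 2 are instances of Shapley's complements and substitutes [22]. Proposition 1(4) uses an argument from the theory of star factors [16]. Theorem 2 refines the packing method [11], which Dong and Yi [8] used to obtain a $\log\log N$ lower bound for means.

*Data quality.* The measures are those studied by Livshits et al. [19]. Rapidash [18] uses range search to verify DCs without privacy. We use it to compress a flow network.

## 7 Future Work

Our results are asymptotic. We have not optimized $C_\eta$ or run experiments, and simpler methods may be more accurate at small scales. For $\mathcal I_{\mathsf{MI}}$, the term $\ln(2+1/\epsilon)$ is constant at a fixed budget but can dominate as $\epsilon\to0$. We do not know whether it can be removed while keeping both optimal constants. Constraints on more than two tuples also remain open.

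## 8 Conclusions

For both measures, adapting to an unknown degree bound costs $\ln\ln\theta+2\ln(1/\beta)$ units of $\Delta(\theta)/\epsilon$, up to a factor $1+\eta$ and lower-order terms. No private algorithm does better in the worst case. The optimum is reached by releasing the differences of the truncated measure and choosing the bound afterwards.

## References

[1] S. Mohapatra, A. Gilad, X. He, B. Kimelfeld. Computing inconsistency measures under differential privacy. SIGMOD 2025. arXiv:2502.11009.

[2] I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672.

[3] M. de Berg, O. Cheong, M. van Kreveld, M. Overmars. *Computational Geometry*, 3rd ed., Chapter 5. Springer, 2008.

[4] J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.

[5] W.-Y. Day, N. Li, M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD 2016.

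[6] W. Dong, J. Fang, K. Yi, Y. Tao, A. Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. SIGMOD 2022.

[7] W. Dong, Q. Luo, G. Fanti, E. Shi, K. Yi. Almost instance-optimal clipping for summation problems in the shuffle model of differential privacy. CCS 2024.

[8] W. Dong, K. Yi. Universal private estimators. PODS 2023.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[10] J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS 2022.

[11] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.

[12] P. Jain, A. Smith, C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. IEEE S&P 2024.

[13] I. Kalemaj, S. Raskhodnikova, A. Smith, C. Tsourakakis. Node-differentially private estimation of the number of connected components. arXiv:2304.05890.

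[14] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

[15] A. Knop, T. Steinke. Counting distinct elements under person-level differential privacy. arXiv:2308.12947.

[16] M. Las Vergnas. An extension of Tutte's 1-factor theorem. *Discrete Mathematics* 23, 1978.

[17] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

[18] Z. Liu et al. Rapidash: Efficient constraint discovery via rapid verification. arXiv:2309.12436.

[19] E. Livshits, R. Kochirgan, S. Tsur, I. Ilyas, B. Kimelfeld, S. Roy. Properties of inconsistency measures for databases. SIGMOD 2021.

[20] Y. Qiu, X. Xiao, Y. Yang. DP-S4S: Accurate and scalable select-join-aggregate query processing with user-level differential privacy. arXiv:2603.14994.

[21] S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.

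[22] L. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9, 1962.

## A Theorems and Proofs

### A.1 Proof for Proposition 1

Formulas (2) and (3) are minima of nondecreasing affine functions of $\theta$. This gives concavity and monotonicity. The flow definitions give $F_\theta\le\mathcal I$.

Take a subgraph of maximum degree at most $\theta$. For $\mathcal I_{\mathsf{MI}}$, put weight 1 on its edges. For $\mathcal I_{\mathsf P}$, let each of its non-isolated nodes send one unit along one of its edges. This proves item 2, and taking the subgraph to be $G$ completes item 1.

For item 3 and $\mathcal I_{\mathsf{MI}}$, restricting a minimizer of (2) from $G'$ to $G$ gives $\delta F_\theta\ge0$. Extending a minimizer for $G$ by $y_{v^+}=1$ gives $\delta F_\theta\le\theta$. For $\mathcal I_{\mathsf P}$, item 3 follows from (6) below.

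For item 4, let $(A,S)$ attain (3), and put $A^*=A\setminus S$ and $S^*=S\setminus A$. A neighbor $u$ of a node $v\in A^*$ lies in $S$. It does not lie in $A$, since that would force $v\in S$. Deleting $S^*$ therefore isolates all of $A^*$. Hence

$$g(D)\le\big(n-|A^*|-|S^*|\big)+(\theta+1)|S^*|=F_\theta-(\theta-1)|A\cap S|\le F_\theta.\qquad∎$$

### A.2 Proof for Lemma 1

For an exponential $E$ of mean 1 and $\omega\in[0,1]$, Jensen's inequality gives

$$\mathbb E\,e^{\omega E/(1+\alpha)}\le\big(\mathbb E\,e^{E/(1+\alpha)}\big)^\omega=\Big(\frac{1+\alpha}{\alpha}\Big)^\omega\le\Big(\frac2\alpha\Big)^\omega.$$

By independence and Markov's inequality, a $q$-sum exceeds $\psi(\gamma)$ with probability at most $\gamma$.

Since $\sum_l\pi_l\le1$, with probability at least $1-\beta/3$ we have $Y_l\le\psi(\beta\pi_l/3)$ for all $l$. Then $o\le\max_lQ_l\le\mathcal I$.

For the fixed $j$, with probability at least $1-\beta/3$ we have $Y_j\le\psi(\beta/3)$. Then

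$$o\ge Q_j-s_j\big(\psi(\beta\pi_j/3)+\psi(\beta/3)\big).$$

The mean value theorem gives $\pi_j\ge\alpha(j+2)^{-1-\alpha}$, so the sum in parentheses is at most $P_j$. ∎

### A.3 Proof for Lemma 2

Let $V'=V\cup\{v^+\}$. Call a pair $(A,S)$ of subsets of $V'$ *closed* if $\Gamma_{G'}(A)\subseteq S$. Its *cost* at $\theta$ is $|V\setminus A|+\theta|S\cap V|$, which does not charge for $v^+$. Its *type* is two bits: the first is 1 if $v^+\in A$, and the second is 1 if $v^+\in S$. Let $\mu_{00},\mu_{01},\mu_{10},\mu_{11}$ be the least costs of closed pairs of each type, as functions of $\theta$. Put

$$H_0=\min(\mu_{00},\mu_{01}+\theta),\qquad H_1=\min(\mu_{10},\mu_{11}+\theta).$$

By (3), $F_\theta(G)=\mu_{01}$ and $F_\theta(G')=\min(H_0+1,H_1)$. With $R=\mu_{00}-\mu_{01}$ and $T=H_1-H_0$, this gives

$$\delta F_\theta=\min(\theta,R(\theta))+\min(1,T(\theta)).\tag{6}$$

Adding $v^+$ to $S$, or removing it from $A$, keeps a pair closed and preserves its cost. Hence $R,T\ge0$.

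*Monotonicity.* Componentwise unions and intersections of closed pairs are closed. For closed pairs $U,W$ and $\theta\le\theta'$, a node-by-node comparison gives

$$\mathrm{cost}_\theta(U\cup W)+\mathrm{cost}_{\theta'}(U\cap W)\le\mathrm{cost}_\theta(U)+\mathrm{cost}_{\theta'}(W).\tag{7}$$

Let $U$ attain $\mu_{00}(\theta)$ and $W$ attain $\mu_{01}(\theta')$. Then (7) yields $\mu_{01}(\theta)+\mu_{00}(\theta')\le\mu_{00}(\theta)+\mu_{01}(\theta')$. So $R$ is nonincreasing.

Inequality (7) also holds if $v^+\in S$ is charged like any other member of $S$. With that cost, let $U$ attain $H_0(\theta)$ and $W$ attain $H_1(\theta')$. Then $H_1(\theta)+H_0(\theta')\le H_0(\theta)+H_1(\theta')$. So $T$ is nondecreasing.

Put $u_j=\delta F_j/(\theta_j+1)$, so that $\|\delta h\|_1=\sum_j|u_j-u_{j+1}|$. Since $R(1)$ is a nonnegative integer, there are two cases.

*Case 1: $R(1)\ge1$.* Work first at $\theta=1$. A pair is closed exactly when no edge joins $A$ to $V'\setminus S$. The map $(A,S)\mapsto(V'\setminus S,V'\setminus A)$ therefore preserves closedness. It also preserves cost and exchanges types 00 and 11. Hence $\mu_{11}=\mu_{00}\ge\mu_{01}+1$.

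Applying (7) to types 10 and 01 gives $\mu_{10}\ge\mu_{11}+\mu_{00}-\mu_{01}\ge\mu_{01}+2$. Thus $H_0=\mu_{01}+1$ and $H_1\ge\mu_{01}+2$, so $T(1)\ge1$.

By monotonicity, $T(\theta)\ge1$ for all $\theta\ge1$. Now (6) gives

$$u_j=\min\Big\{1,\frac{R(\theta_j)+1}{\theta_j+1}\Big\}.$$

This sequence is nonincreasing and lies in $[0,1]$, so $\|\delta h\|_1\le1$.

*Case 2: $R(1)=0$.* Then $R(\theta)=0$ for all $\theta\ge1$. By (6), $\gamma_j=\delta F_j$ is nondecreasing and lies in $[0,1]$. Therefore

$$\|\delta h\|_1\le\sum_j\gamma_j\Big(\frac1{\theta_j+1}-\frac1{\theta_{j+1}+1}\Big)+\sum_j\frac{\gamma_{j+1}-\gamma_j}{\theta_{j+1}+1}\le\frac12+\frac12.\qquad∎$$

### A.4 DP Analysis for $\mathcal I_{\mathsf{MI}}$

**Proof for Lemma 3.** Extending a minimizer of (2) for $G$ by $y_{v^+}=0$ or $y_{v^+}=1$ gives the upper bound.

Now let $y$ minimize (2) for $G'$ at $\theta$, and put $s=c_i(G')$. Evaluating the same $y$ at $\theta_i$ gives $F_i(G')\le F_\theta(G')-(\theta-\theta_i)\|y\|_1$. By concavity and $\theta\ge\theta_{i+1}$, it follows that $\|y\|_1\le s$.

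Write $a=y_{v^+}$ and $\nu=\min(d,\theta)$. The terms of (2) that do not involve $v^+$ sum to at least $F_\theta(G)$. Hence

$$\delta F_\theta\ge\big(d(1-a)-s\big)_++\theta a\ge\frac\nu d\big(d(1-a)-s\big)+\nu a=\nu\Big(1-\frac sd\Big).\qquad∎$$

**Proof for Lemma 4.** Let $d$ be the degree of $v^+$. If $d=0$ nothing changes, so assume $d\ge1$.

Let $\bar c$ be the slope sequence of whichever of $G,G'$ has the smaller $c_i$. Let $\bar\rho$ be the value of $\rho$ on the other graph. Then for every $l$,

$$\delta(\rho c_l)=\bar\rho\,\delta c_l+(\delta\rho)\,\bar c_l.\tag{8}$$

The inequality $t\ln(t'/t)\le t'-t$ for $0<t\le t'$ gives

$$|\delta\rho|\,\bar c_p\le|\delta\rho|\,\bar c_i\le\alpha^2|\delta c_i|\le2\alpha.\tag{9}$$

Write $\delta c_l=\xi_l+\zeta_l$, where

$$\xi_l=\frac{\min(d,\theta_{l+1})-\min(d,\theta_l)}{\alpha\theta_l}.$$

The sequence $\xi$ is nonincreasing and lies in $[0,1]$.

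Suppose $\bar\rho>0$. Then $c_i\le M_i$ on both graphs. Lemma 3 gives $0\le\min(d,\theta_l)-\delta F_l\le M_i$ for $l>i$, so $|\zeta_l|\le M_i/(\alpha\theta_l)$. Since $\theta_p\ge M_p/\alpha^3\ge M_i/\alpha^3$,

$$\bar\rho\sum_{l\ge p}|\zeta_l|\le\frac{M_i}{\alpha\theta_p}\cdot\frac{1+\alpha}{\alpha}\le2\alpha.\tag{10}$$

This bound is trivial if $\bar\rho=0$.

Both $\xi$ and $\bar c$ are nonnegative and nonincreasing, so their absolute differences telescope. From (8), (9) and (10),

$$\|\delta z\|_1\le\bar\rho\xi_p+6\alpha,\qquad|\delta x_j|\le\Big|\frac{\delta F_j}{\theta_j}-\bar\rho\xi_p\Big|+4\alpha.$$

If $\bar\rho\xi_p=0$, Proposition 1(3) gives $|\delta x_j|\le1+4\alpha$. Otherwise $d>\theta_p$ and $c_i(G')\le M_i$. Lemma 3 then gives $\delta F_j/\theta_j\in[1-\alpha,1]$ for $i<j\le p$.

In both cases $\|\delta x\|_\infty\le1-\bar\rho\xi_p+5\alpha$. Adding the bound on $\|\delta z\|_1$ proves the lemma. ∎

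### A.5 Utility Analysis for $\mathcal I_{\mathsf{MI}}$

*Pruning.* By the Laplace tail and a union bound, with probability at least $1-\beta/3$ every $j$ satisfies

$$|\tilde c_j-c_j|\le\frac{2(j+1)(j+2)}{\alpha^2\epsilon}\ln\frac{3(j+1)(j+2)}{\beta}\le K_j.$$

The last inequality holds for $\lambda\ge4/\alpha^2$. Condition on such an outcome of line 1. Since $c_J=0$, some index passes the test. Thus $c_i\le3K_i$ and $\rho=1$. If $i\ge1$, then also $c_{i-1}\ge K_{i-1}$.

*Hypotheses of Lemma 1.* Fix a candidate $j$ and put $k=\max(p,j+w)$. Without noise, line 4 gives

$$Q_j=F_j-\theta_jc_k.$$

For $j\le p$ this follows by telescoping. For $j>p$ it follows by summation by parts, using $F_j=F_p+\sum_{l=p}^{j-1}(\theta_{l+1}-\theta_l)c_l$.

Concavity gives $c_k\le(F_k-F_j)/(\theta_k-\theta_j)\le b(\theta_j)/(\theta_k-\theta_j)$. Since $\theta_j/\theta_k\le\alpha$, we obtain $0\le\mathcal I-Q_j\le b(\theta_j)/(1-\alpha)$.

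For the noise, put $\omega_l=\min(1,\theta_{l+1}/\theta_j)$. Then

$$|\tilde Q_j-Q_j|\le s_j\Big(\epsilon'\|X\|_\infty+\sum_{p\le l<j+w}\omega_l\,\epsilon'|Z_l|\Big).$$

The variable $\epsilon'\|X\|_\infty$ has density proportional to $t^{p-i-1}e^{-t}$. It is therefore distributed as a sum of $p-i\le r$ independent exponentials. The $\epsilon'|Z_l|$ are further independent exponentials, and $\sum_l\omega_l\le w+2/\alpha$. So the expression in parentheses is a $q$-sum, with $q=O_\alpha(\ln K)$.

*Choice of the candidate.* Let $\theta\le N$ attain the minimum in (4). Let $j_0\le J$ be the least index with $\theta_{j_0}\ge\theta$.

Suppose first that $j_0<i$, and apply Lemma 1 with $j=i+1$. We have

$$b(\theta)\ge F_i-F_{i-1}=\alpha\theta_{i-1}c_{i-1}\ge\alpha\theta_{i-1}K(i+1)^3.$$

Since $1/\epsilon\le\ln(3/\beta)/\epsilon\le\sqrt K$, we also have $s_jP_j=O_\alpha(\theta_{i-1}(i+1)\sqrt K\ln K)$. The hidden constant does not depend on $\lambda$, and $K\ge\lambda$. A sufficiently large $\lambda(\alpha)$ therefore ensures $s_jP_j\le\alpha\,b(\theta)$. The error is at most $(1+O(\alpha))\,b(\theta)$.

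Now suppose that $j_0\ge i$, and apply Lemma 1 with $j=j_0+1$. Then $b(\theta_j)\le b(\theta)$, $s_j\le(1+O(\alpha))\theta/\epsilon$, and $\ln(j+2)\le\ln\ln(e\theta)+O_\alpha(1)$. With $\lambda$ fixed, the term $O_\alpha(q)$ in $P_j$ is

$$O_\alpha\big(\ln(2+1/\epsilon)+\ln\ln(3/\beta)\big)\le\alpha\ln(1/\beta)+O_\alpha(\ln(2+1/\epsilon)).$$

In both cases (4) holds with the factor $1+O(\alpha)\le1+\eta$. The total failure probability is at most $\beta/3+2\beta/3=\beta$. ∎

### A.6 Running Times

We use two published results.

- An exact maximum flow in a network with $M$ arcs and polynomially bounded integer capacities can be computed deterministically in time $M^{1+o(1)}$ [4].
- For $n$ points in fixed dimension $k$, a range tree gives *canonical subsets* of total size $O(n\log^kn)$, constructed within that time. The points in any axis-parallel box are a union of $O(\log^kn)$ canonical subsets, found in $O(\log^kn)$ time [3].

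Since $F_\theta$ is constant for $\theta\ge n$, each algorithm needs only $O_\alpha(\log n)$ values. After scaling, their capacities are integers of size $n^{O_\alpha(1)}$.

For $\mathcal I_{\mathsf{MI}}$, construct $G$ in time $O(|\Sigma|n^2)$. Then $F_\theta$ is half the maximum flow through the bipartite double cover of $G$, with edge capacities 1 and node capacities $\theta$ [14].

For $\mathcal I_{\mathsf P}$, only nodes have capacities. We may therefore use any uncapacitated network in which sender $v$ reaches receiver $u$ exactly when $uv\in E$.

Fix a DC with at most $k$ comparisons, and choose which of its two variables is the sender. Filter the senders and the receivers by the comparisons that involve one tuple. For a fixed sender, the remaining comparisons define a union of at most $2^k$ boxes in at most $k$ attributes of the receiver. Create a network node for each canonical subset, with arcs to its members. Join each sender to the canonical subsets that cover its boxes.

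Doing this for every DC and both choices of sender gives a network with $O_k(|\Sigma|n\log^kn)$ arcs and the required reachability. This completes the proof of Theorem 1. ∎

### A.7 Proof for Theorem 2

Put

$$B=\lceil3/\eta\rceil,\qquad L=\Big\lfloor\frac{\ln N}{2\ln B}\Big\rfloor,\qquad k=\Big\lfloor\frac{\tau}{1-\eta}\Big\rfloor+1.$$

Then $(1-\eta)(k-1)\le\tau\le(1-\eta)k$, and $L\ge2$ for large $N$. If $k>\sqrt N/2$, the conclusion follows from the hypothesis on $\beta$. So assume $k\le\sqrt N/2$.

For $1\le j\le L$, define $d_j$ by $\Delta(d_j)=B^j$. The database $D_0$ has, for each $j$, $k$ groups of $d_j$ tuples. Each group has its own value of $A_1$, and all tuples have $A_2=0$. To obtain $D_j$, insert one tuple with $A_2=1$ into each of the $k$ groups of size $d_j$. All these databases have at most $2kB^L\le N$ tuples.

The edges of the conflict graph of $D_j$ form $k$ stars with $d_j$ leaves each. So $\mathcal I(D_j)=kB^j$, and the permitted error is at most $(1-\eta)kB^j$. With probability at least $1-\beta$, the output on $D_j$ lies in

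$$W_j=[\eta kB^j,\ 2kB^j].$$

Since $\eta B\ge3$, these intervals are disjoint and lie above $2k$. On $D_0$ the measure is 0 and the permitted error is at most $2k$. Hence

$$\sum_{j=1}^L\Pr_{D_0}[o\in W_j]\le\beta.\tag{11}$$

Let $k_1=\min\{k,\lfloor\epsilon^{-1}\ln\frac1{2\beta}\rfloor\}$, and delete $k_1$ of the inserted tuples from $D_j$. By group privacy applied to the complement of $W_j$, the output still lies in $W_j$ with probability at least $1-\beta e^{\epsilon k_1}\ge1/2$.

Now delete the other $k-k_1$ inserted tuples and apply group privacy to $W_j$ itself. This gives $\Pr_{D_0}[o\in W_j]\ge\frac12e^{-\epsilon(k-k_1)}$. By (11),

$$\epsilon(k-k_1)\ge\ln\frac{L}{2\beta}>0.$$

In particular $k_1<k$, so $\epsilon k_1\ge\ln\frac1{2\beta}-\epsilon$. Adding the two inequalities gives

$$\epsilon k\ge\ln L+2\ln\frac1{2\beta}-\epsilon.$$

The theorem follows from $\ln L=\ln\ln N-O_\eta(1)$, $\epsilon\le1$ and $\tau\ge(1-\eta)(k-1)$. ∎
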